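# A Sum Rule for Eigenvalue Noise, and Multi-Soliton Modulation with Full Pre-Log on the AWGN Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under additive white Gaussian noise (AWGN), the first-order variance of an eigenvalue of the nonlinear Fourier transform can grow exponentially with the number of solitons in a pulse. We show that it obeys two exact laws once the phase of the corresponding spectral amplitude is averaged out. Both hold for every integrable pulse and every simple eigenvalue. First, the averaged variance is never below that of the fundamental soliton. Second, the excess, integrated over the log-modulus of the spectral amplitude, is an explicit function of the nonlinear spectrum. For multi-solitons with imaginary eigenvalues and uniform phases, we also prove that the Gordon–Haus frequency noise is a lower bound. We then use the sum rule to construct $K$-solitons with time-bandwidth product $2K(1+o(1))$, where a mean energy fraction of $1/\mathrm{SNR}$ is allowed out of band. On the AWGN channel, with each soliton decoded separately and no first-order approximation, they achieve $\ln\mathrm{SNR}-O(\ln\ln\mathrm{SNR})$ nat/s/Hz as the SNR and $K$ grow. This matches the Shannon limit to leading order.

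## I. Introduction

The nonlinear Fourier transform (NFT) describes a pulse by quantities that evolve independently along an ideal optical fiber [1], [2]. Its discrete part consists of eigenvalues $\lambda_k$ and spectral amplitudes $b_k$, one pair per soliton. The rate that these pairs can carry depends on how densely solitons can be packed, and on how much noise the packing creates.

The noise of an isolated soliton is classical [3], [4]. For other pulses, first-order perturbation theory expresses it through squared eigenfunctions [5], [1]; see [6] for a model of the spectral amplitudes. García-Gómez and Aref [7] obtained the joint first-order covariance of all $\lambda_k$ and $b_k$. They found that it depends strongly on the phases of the $b_k$, and proposed using it to select robust pulses. These formulas are evaluated one pulse at a time. They do not show which pulses are best, or what happens when many solitons overlap.

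Rates of soliton transmission are bounded in [8], [9], and a low-noise expression for the spectral efficiency in terms of scattering data is given in [10]. Multi-soliton designs have reached about 3 bit/s/Hz [11]. Span *et al.* [12] describe the spectral efficiency of soliton transmission as an open problem and identify the time-bandwidth product as the obstacle. Taking the worst case over the phases, they reduce it numerically from about 9.9 per eigenvalue for one soliton to about 7 for three.

This paper makes three contributions.

1. For any integrable pulse and any simple eigenvalue, we prove a sharp lower bound and an exact sum rule for the phase-averaged first-order variance (Theorem 1). For a multi-soliton with interaction strength $\Lambda_k$, defined in (5), the worst-case noise enhancement is of order $e^{2\Lambda_k}$. Randomizing $b_k$ reduces the mean enhancement to order $1+\Lambda_k$.
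2. For multi-solitons with imaginary eigenvalues and uniform phases, we show that the excess variance is divided equally between frequency and amplitude (Theorem 2).
3. We prove that multi-soliton modulation with soliton-by-soliton decoding attains the full pre-log of the AWGN channel (Theorem 3). This result is non-perturbative but asymptotic: the number of solitons grows like $\mathrm{SNR}^3$, and the bandwidth is defined with energy tolerance $1/\mathrm{SNR}$. As in [7], the channel does not include propagation.

To our knowledge, these results are new. Several ideas in the proofs have precedents. Averaging over one parameter to obtain a universal answer is the principle of spectral averaging [13], and randomness is used to control eigenvalue condition numbers in [14]. The treatment of two conservation laws in Sec. III-C resembles Zamolodchikov's argument [15]. Locating the linear spectrum from $a(\lambda)$ far from the real axis follows [16].

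Sec. II fixes the model. Sec. III derives the eigenvalue statistics, and Sec. IV treats the spectral efficiency. Sec. V compares our identities with the data of [7], and Sec. VI lists what remains open.

*Notation:* We write $j=\sqrt{-1}$. The superscripts $*$, $\mathrm T$ and $\mathrm H$ denote the conjugate, transpose and conjugate transpose. The identity matrix is $\mathbf 1$, and $|\cdot|$ is the Euclidean norm. Integrals without limits are over $\mathbb R$. Constants in $O(\cdot)$ are absolute.

## II. System Model

### A. Nonlinear Spectrum

The normalized nonlinear Schrödinger equation is

$$q_z=jq_{tt}+2j|q|^2q. \tag{1}$$

The NFT of a pulse $q\in L^1(\mathbb R)$ is defined by the Zakharov–Shabat system

$$\mathbf v_t=\begin{pmatrix}-j\lambda&q\\-q^*&j\lambda\end{pmatrix}\mathbf v . \tag{2}$$

We use the following standard facts [1], [17]. For $\Im\lambda\ge0$, the Jost solutions are fixed by $\boldsymbol\phi e^{j\lambda t}\to(1,0)^{\mathrm T}$ as $t\to-\infty$ and $\boldsymbol\psi e^{-j\lambda t}\to(0,1)^{\mathrm T}$ as $t\to+\infty$. Put $a(\lambda)=\det(\boldsymbol\phi,\boldsymbol\psi)$. For $\Im\lambda>0$, the limits at the opposite ends are $(a,0)^{\mathrm T}$ and $(0,a)^{\mathrm T}$. Every solution satisfies

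$$\partial_t|\mathbf v|^2=2\,\Im\lambda\,\big(|v_1|^2-|v_2|^2\big). \tag{3}$$

The continuous spectrum is described by $b(\xi)=\lim_{t\to\infty}\phi_2e^{-j\xi t}$ for real $\xi$. The eigenvalues $\lambda_k=\xi_k+j\eta_k$ are the zeros of $a$ with $\eta_k>0$. At an eigenvalue, $\boldsymbol\phi=b_k\boldsymbol\psi$, and we write $b_k=e^{r_k+j\theta_k}$. Under (1), $a$ is constant and $b_k(z)=b_k(0)e^{4j\lambda_k^2z}$.

At a simple eigenvalue, $a'(\lambda_k)=-2j\int\phi_1\psi_2\,dt\neq0$. We normalize the eigenfunction by $\int2v_1v_2\,dt=1$, so that

$$\boldsymbol\phi(t,\lambda_k)\boldsymbol\psi(t',\lambda_k)^{\mathrm T}/a'(\lambda_k)=j\,\mathbf v(t)\mathbf v(t')^{\mathrm T}. \tag{4}$$

We set $\alpha_k=v_1^2$, $\beta_k=v_2^2$, $\gamma_k=2v_1v_2$ and $\rho_k=|\mathbf v|^2$. The *interaction strength* of $\lambda_k$ is

$$\Lambda_k=-\ln|2\eta_k a'(\lambda_k)|. \tag{5}$$

If $a$ has no real zeros, its product representation [17] gives

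$$\Lambda_k=\sum_{l\ne k}\ln\left|\frac{\lambda_k-\lambda_l^*}{\lambda_k-\lambda_l}\right|-\frac{\eta_k}{2\pi}\int\frac{\ln(1-|b(\xi)|^2)}{|\xi-\lambda_k|^2}\,d\xi .$$

### B. First-Order Noise

Let $\tilde q$ be circularly symmetric white Gaussian noise with power spectral density $\sigma^2$. Adding it to $q$ changes a simple eigenvalue, to first order, by [5], [1], [7]

$$\tilde\lambda_k=-j\int(\beta_k\tilde q+\alpha_k\tilde q^*)\,dt. \tag{6}$$

Its variance is $V_k=\sigma^2\int(|\alpha_k|^2+|\beta_k|^2)\,dt$. With $s=2\eta_kt$ and $u=\rho_k/\eta_k$, (3) gives $|u_s|\le u$ and

$$V_k=\frac{\sigma^2\eta_k}{4}\int(u^2+u_s^2)\,ds. \tag{7}$$

The integral is at least $\int|(u^2)_s|\,ds\ge2\max u^2$. Hence

$$\max_t\rho_k^2\le2\eta_kV_k/\sigma^2. \tag{8}$$

A fundamental soliton has $u=\operatorname{sech}(s-r_k)$, and its variance is

$$V_k^0=\tfrac23\sigma^2\eta_k .$$

### C. Darboux Transform and Multi-Solitons

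Let $p\in L^1$ have Jost solutions $\boldsymbol\phi_p,\boldsymbol\psi_p$, and let $a_p(\lambda_k)\ne0$. For $b_k\ne0$, define

$$\mathbf f=(\boldsymbol\phi_p-b_k\boldsymbol\psi_p)\big|_{\lambda=\lambda_k},\qquad \mathbf P=\frac{\mathbf f\mathbf f^{\mathrm H}}{|\mathbf f|^2},\qquad \mathbf D=\mathbf 1-\mathbf P+\frac{\lambda-\lambda_k}{\lambda-\lambda_k^*}\mathbf P. \tag{9}$$

The Darboux transform [17], [18] produces the pulse

$$q=p+4\eta_kf_1f_2^*/|\mathbf f|^2. \tag{10}$$

Its Jost solutions are $\mathbf D\boldsymbol\phi_p$ and $\mathbf D\boldsymbol\psi_p$, and $a=a_p(\lambda-\lambda_k)/(\lambda-\lambda_k^*)$. The transform adds the pair $(\lambda_k,b_k)$ and preserves $b(\xi)$ and all other pairs. It is invertible: every integrable pulse with a simple eigenvalue $\lambda_k$ has this form. Thus varying $b_k$ alone means varying it in (9) with $p$ fixed.

We have $|a_p(\lambda_k)|=e^{-\Lambda_k}$. At $\lambda_k$, the norm of $(\mathbf 1-\mathbf P)\boldsymbol\psi_p$ is $|\det(\mathbf f,\boldsymbol\psi_p)|/|\mathbf f|=|a_p|/|\mathbf f|$. Therefore (4) yields

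$$u=2|b_ka_p(\lambda_k)|/|\mathbf f|^2. \tag{11}$$

A *$K$-soliton* results from $K$ such steps, with distinct eigenvalues, starting from zero. Its energy is $4\sum_k\eta_k$. The matrix $\boldsymbol\Theta=(\boldsymbol\phi e^{j\lambda t},\boldsymbol\psi e^{-j\lambda t})$ is the product of the $K$ matrices $\mathbf D$. It is unitary for real $\lambda$ and a contraction for $\Im\lambda>0$. At $\lambda_k$ it has rank one, so the squared norms of its columns sum to at most one. With (4), this gives

$$\rho_k(t)\le\eta_ke^{\Lambda_k}\operatorname{sech}(2\eta_kt-r_k). \tag{12}$$

We also use negative indices: $\lambda_{-k}=\lambda_k^*$, with normalized eigenfunction $j(v_2^*,-v_1^*)^{\mathrm T}$. Then $(\alpha_{-k},\beta_{-k},\gamma_{-k})=(-\beta_k^*,-\alpha_k^*,\gamma_k^*)$, and (6) gives $\tilde\lambda_{-k}=\tilde\lambda_k^*$. For all $n\in\{\pm1,\dots,\pm K\}$,

$$\partial_t\alpha_n=-2j\lambda_n\alpha_n+q\gamma_n,\quad \partial_t\beta_n=2j\lambda_n\beta_n-q^*\gamma_n,\quad \partial_t\gamma_n=2q\beta_n-2q^*\alpha_n. \tag{13}$$

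With $\epsilon_n=\operatorname{sgn}n$, a $K$-soliton satisfies the classical trace formulas

$$\sum_n\epsilon_n\alpha_n=-\frac q2,\qquad \sum_n\epsilon_n\beta_n=-\frac{q^*}2,\qquad \sum_n\epsilon_n\gamma_n=0. \tag{14}$$

They follow by summing the residues of $\boldsymbol\Theta\operatorname{diag}(1,0)\boldsymbol\Theta^{-1}$, which is rational in $\lambda$ and Hermitian on the real line. In particular, $|q|\le2\sum_k\rho_k$.

## III. Statistics of the Eigenvalues

### A. Lower Bound and Sum Rule

Fix all spectral data except $b_k$. Let $\overline V_k(r)$ be the mean of $V_k$ when $|b_k|=e^r$ and $\theta_k$ is uniform.

**Theorem 1.** *Let $\lambda_k$ be a simple eigenvalue of a pulse in $L^1(\mathbb R)$. For every $r$,*

$$\overline V_k(r)\ge V_k^0, \tag{15}$$

*with equality if and only if the pulse is a fundamental soliton. Moreover,*

$$\int\left(\frac{\overline V_k(r)}{V_k^0}-1\right)dr=2\Lambda_k. \tag{16}$$

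*Proof.* We drop the index $k$ and evaluate $\boldsymbol\phi_p,\boldsymbol\psi_p,a_p$ at $\lambda_k$. A bar denotes the mean over $\theta$.

*Step 1: the mean eigenfunction.* The mean of $1/(c_1-c_2\cos\theta)$ is $(c_1^2-c_2^2)^{-1/2}$ for $c_1>|c_2|$. Also, $|\boldsymbol\phi_p|^2|\boldsymbol\psi_p|^2=|\boldsymbol\phi_p^{\mathrm H}\boldsymbol\psi_p|^2+|a_p|^2$. Applying these facts to (11), we obtain

$$\overline u=\frac1{\sqrt{1+w^2}},\qquad w=\frac{|\boldsymbol\phi_p|^2-|b|^2|\boldsymbol\psi_p|^2}{2|ba_p|}.$$

The Hermitian matrix

$$\mathbf M=\frac{\boldsymbol\phi_p\boldsymbol\phi_p^{\mathrm H}-|b|^2\boldsymbol\psi_p\boldsymbol\psi_p^{\mathrm H}}{2|ba_p|}$$

has trace $w$ and determinant $-1/4$. Its eigenvalues therefore differ by $\sqrt{1+w^2}$. By (3), $w_s=M_{11}-M_{22}$, so $|w_s|\le\sqrt{1+w^2}$. Writing $w=\sinh x$, we have

$$\overline u=\operatorname{sech}x,\qquad |x_s|\le1,\qquad x\to\pm\infty\ \text{ as } s\to\pm\infty.$$

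Thus the mean profile is that of a fundamental soliton on a stretched time axis.

*Step 2: a nonnegative excess density.* Let $\Psi(x)=\tanh x+\frac13\tanh^3x$, whose limits are $\pm4/3$. Define

$$\mathcal E(s,r)=\overline{u^2+u_s^2}-\partial_s\Psi(x).$$

Jensen's inequality gives

$$\begin{aligned}\mathcal E&\ge\operatorname{sech}^2x\,\big[1+x_s^2\tanh^2x-(1+\tanh^2x)x_s\big]\\&=\operatorname{sech}^2x\,(1-x_s)(1-x_s\tanh^2x)\ \ge0 .\end{aligned}$$

By (7),

$$\frac{\overline V(r)}{V^0}-1=\frac38\int\mathcal E(s,r)\,ds, \tag{17}$$

which proves (15).

Suppose that equality holds. Then $u$ does not depend on $\theta$, so $\boldsymbol\phi_p\perp\boldsymbol\psi_p$. Hence $\boldsymbol\phi_p$ is the eigenvector of $\mathbf M$ with positive eigenvalue. Also $x_s=1$, so $\mathbf M$ is diagonal with $M_{11}>0$. The second component of $\boldsymbol\phi_p$ therefore vanishes identically, and (2) forces $p=0$. Conversely, $p=0$ gives $V=V^0$.

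*Step 3: integration over $r$ at a fixed time.* The map $b\mapsto m=f_1/f_2$ is a Möbius transformation with $|dm/db|=|a_p|/|f_2|^2$. Identify $m$ with a point of the unit sphere by stereographic projection. The area element is

$$\frac{4\,d^2m}{(1+|m|^2)^2}=\frac{4|a_p|^2\,d^2b}{|\mathbf f|^4}=u^2\,dr\,d\theta .$$

By (3) and (11), $u_s=-hu$, where $h=(|f_1|^2-|f_2|^2)/|\mathbf f|^2$ is the height on the sphere. Therefore, whatever the background $p$,

$$\int\overline{u^2+u_s^2}\,dr=\frac1{2\pi}\int_{\mathbb S^2}(1+h^2)\,dA=\frac83 .$$

Next, write $w=G\sinh(y-r)$, where $G=|\boldsymbol\phi_p||\boldsymbol\psi_p|/|a_p|$ and $y=\ln(|\boldsymbol\phi_p|/|\boldsymbol\psi_p|)$ do not depend on $r$. The function $F(w)=\Psi(\operatorname{arsinh}w)$ has an even derivative, bounded by $2(1+w^2)^{-3/2}$. We have

$$\partial_s\Psi(x)=F'(w)\big[G_s\sinh(y-r)+y_sG\cosh(y-r)\big].$$

The first term is integrable and odd in $y-r$. The second integrates to $\frac83y_s$. Thus $\int\mathcal E\,dr=\frac83(1-y_s)$.

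The limits of the Jost solutions give $y-s\to\pm\ln|a_p|=\mp\Lambda$ as $s\to\pm\infty$. Hence $\int(1-y_s)\,ds=2\Lambda$. Since $\mathcal E\ge0$, we may integrate (17) over $r$ and exchange the integrals. This proves (16). ∎

Equation (16) plays the role of Bode's sensitivity integral in control theory. The other spectral amplitudes can move the excess noise between values of $|b_k|$, but they cannot change its total. Because the excess is nonnegative, we obtain a two-sided bound.

**Corollary.** *Given the other spectral data, let $\theta_k$ be uniform, and let $r_k$ be independent of $\theta_k$ with density at most $1/R$. Then*

$$V_k^0\le\mathbb E[V_k]\le V_k^0\left(1+\frac{2\Lambda_k}{R}\right). \tag{18}$$

### B. The Worst Case

**Proposition 1.** *Every $K$-soliton satisfies $V_k\le\frac32V_k^0e^{2\Lambda_k}$. If $b_1=\dots=b_K=1$, then $V_k\ge\frac34V_k^0e^{2\Lambda_k}$.*

*Proof.* The upper bound follows from (7), (12) and $|u_s|\le u$. Now let all $b_l=1$. By induction, every vector $\mathbf f$ in the construction is parallel to $(1,-1)^{\mathrm T}$ at $t=0$. Hence $\boldsymbol\Theta(0,\lambda_k)$ is the orthogonal projector onto $(1,1)^{\mathrm T}$. By (4), $\rho_k(0)=\eta_ke^{\Lambda_k}$, and (8) gives the lower bound. ∎

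Equal unit spectral amplitudes are thus within a factor of two of the worst choice, for every $K$. The fragility of equal phases was observed for $K=2$ in [7].

### C. Frequency and Amplitude Noise of Bound States

**Theorem 2.** *Consider a $K$-soliton with $\lambda_k=j\eta_k$, fixed $|b_k|$, and independent uniform phases. Let $\mathbb E$ average over noise and phases, and put $e_k=\mathbb E|\tilde\lambda_k|^2-V_k^0$. Then $e_k\ge0$, strictly if $K\ge2$. The real and imaginary parts of $\tilde\lambda_k$ are uncorrelated, and*

$$\mathbb E(\Re\tilde\lambda_k)^2=\frac{\sigma^2\eta_k}{6}+\frac{e_k}2,\qquad \mathbb E(\Im\tilde\lambda_k)^2=\frac{\sigma^2\eta_k}{2}+\frac{e_k}2. \tag{19}$$

*If $K=2$, then $e_1=e_2$ and*

$$\mathbb E[\tilde\lambda_1\tilde\lambda_2^*]=-\frac{(\eta_1+\eta_2)^2}{4\eta_1\eta_2}e_1,\qquad \mathbb E[\tilde\lambda_1\tilde\lambda_2]=-\frac{(\eta_1-\eta_2)^2}{4\eta_1\eta_2}e_1. \tag{20}$$

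*Proof.* The sign of $e_k$ follows from Theorem 1. For the rest, let $\langle\cdot\rangle$ denote integration over $t$ followed by averaging over all phases. The integrands below decay exponentially, uniformly in the phases, by (12). Define

$$X_{mn}=\alpha_m\beta_n+\beta_m\alpha_n,\qquad W_{mn}=\alpha_m\beta_n-\beta_m\alpha_n,\qquad Y_{mn}=\gamma_m\gamma_n,$$

and $d_n=q\beta_n+q^*\alpha_n$. By (6),

$$\Gamma_{mn}:=\mathbb E[\tilde\lambda_m\tilde\lambda_n]=-\sigma^2\langle X_{mn}\rangle .$$

Under (1), an eigenfunction evolves according to the second Lax equation,

$$\mathbf v_z=\begin{pmatrix}j|q|^2-2j\lambda^2&2\lambda q+jq_t\\-2\lambda q^*+jq_t^*&2j\lambda^2-j|q|^2\end{pmatrix}\mathbf v .$$

With (13), this gives the conservation law

$$\partial_z\gamma_n=\partial_tJ_n,\qquad J_n=4\lambda_n\gamma_n+2jd_n .$$

In particular, the normalization is preserved. Put $\Phi_n=\int_{-\infty}^t\gamma_n$. Then

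$$J_n=\partial_z\Phi_n,\qquad \gamma_mJ_n-J_m\gamma_n=\partial_t(\Phi_mJ_n)-\partial_z(\Phi_m\gamma_n).$$

For imaginary eigenvalues, propagation only rotates the phases at constant speeds. Every $z$-derivative therefore has zero phase average. It follows that $\langle J_k\rangle=0$, which means $\langle d_k\rangle=-2\eta_k$. It also follows that $\langle\gamma_mJ_n-J_m\gamma_n\rangle=0$.

From (13),

$$\partial_tW_{mn}=-2j(\lambda_m-\lambda_n)X_{mn}+\gamma_md_n-d_m\gamma_n,$$

and so

$$\gamma_mJ_n-J_m\gamma_n=-4(\lambda_m-\lambda_n)(X_{mn}+Y_{mn})+2j\,\partial_tW_{mn}.$$

Consequently,

$$\langle X_{mn}+Y_{mn}\rangle=0\qquad(m\ne n). \tag{21}$$

By (14), $\sum_n\epsilon_nX_{kn}=-d_k/2$ and $\sum_n\epsilon_nY_{kn}=0$. Add these equations and use (21) and $Y_{kk}=2X_{kk}$. The result is $3\langle X_{kk}\rangle=\eta_k$, that is,

$$\mathbb E[\tilde\lambda_k^2]=-\sigma^2\eta_k/3 .$$

This proves (19) and the absence of correlation.

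For (20) we need two linear relations. The identity for $\sum_n\epsilon_nX_{kn}$ gives $\sum_n\epsilon_n\Gamma_{kn}=-\sigma^2\eta_k$. Next, (13) and (14) give

$$\partial_t\big(X_{kn}-\tfrac12Y_{kn}\big)=-2j(\lambda_k-\lambda_n)W_{kn},\qquad \sum_n\epsilon_nW_{kn}=\tfrac14\partial_t\gamma_k .$$

Hence $\sum_{n\ne k}\epsilon_n(X_{kn}-\frac12Y_{kn})/(\lambda_k-\lambda_n)=-j\gamma_k/2$. By (21), this yields $\sum_{n\ne k}\epsilon_n\Gamma_{kn}/(\lambda_k-\lambda_n)=j\sigma^2/3$. For $K=2$ and $k=1$, the two relations read

$$\Gamma_{12}-\Gamma_{1,-2}=e_1,\qquad \frac{\Gamma_{12}}{\eta_1-\eta_2}-\frac{\Gamma_{1,-2}}{\eta_1+\eta_2}=\frac{e_1}{2\eta_1}.$$

Their solution is (20). Exchanging the indices gives $e_2=e_1$. ∎

**Remark (distributed noise).** If noise of density $\sigma^2$ per unit length is added along a fiber of length $L$, the first-order covariance is the integral over $z$ of the covariance above. Propagation shifts $r_k$ and $\theta_k$ by amounts that do not depend on $b_k$. Thus, for Schwartz pulses, (18)–(20) carry over with all covariances multiplied by $L$.

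For a bound state with any fixed initial phases, the covariance divided by $L$ converges to the phase average, provided that the numbers $\eta_k^2-\eta_1^2$, $k\ge2$, are rationally independent. This follows from Weyl's equidistribution theorem, since the covariance is a continuous function of the phase differences. No such bound state has a long-distance frequency diffusion rate below the Gordon–Haus value $\sigma^2\eta_k/6$.

## IV. Spectral Efficiency of Multi-Solitons

### A. Channel and Main Result

A random signal $x$ is supported in $\mathcal T=[-T/2,T/2]$. The receiver observes $x+\tilde q$ on $\mathcal T$, extends it by zero, and computes its NFT. With white noise, (2) is read in the Stratonovich sense. Its solutions are entire in $\lambda$, because factoring out the solution at $\lambda=0$ leaves an ordinary differential equation with continuous coefficients.

Let $E$ be the mean energy of $x$, and put $\mathrm{SNR}=E/(\sigma^2BT)$. We say that $x$ *has bandwidth $B$* if its mean energy at frequencies outside $[-B/2,B/2]$ is at most $E/\mathrm{SNR}$. With this tolerance, every signal and every receiver obey the Shannon bound

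$$I\le(BT+2)\ln(1+\mathrm{SNR})+2BT, \tag{22}$$

where $I$ is the mutual information in nats. To see this, expand $x$ in the prolate spheroidal basis of $\mathcal T$. At most $BT+2$ basis functions have more than half of their energy in band [19], and they account for the first term. The other coefficients have total mean energy at most $2E/\mathrm{SNR}=2\sigma^2BT$, so they carry at most $2BT$ nats.

For a large parameter $S$, put $\ell=\ln S$ and

$$\sigma^2=\frac2S,\quad K=\lceil S^3\rceil,\quad \Delta=\ell^{-2},\quad T=2\pi\ell^2+5\ell,\quad B=\frac{K\Delta}{\pi}\Big(1+\frac1\ell\Big).$$

Define the carriers $\mu_k=j+\big(k-\frac{K+1}2\big)\Delta$ for $1\le k\le K$. Choose all of the following independently:

- $\lambda_k$ uniformly in the disc $|\lambda-\mu_k|\le\Delta/32$;
- $r_k$ uniformly in $[-\frac12,\frac12]$;
- $\theta_k$ uniformly in $[0,2\pi)$.

Let $q$ be the resulting $K$-soliton, and let $x$ be its truncation to $\mathcal T$. Decoder $k$ looks only at the disc $|\lambda-\mu_k|<\Delta/16$. If the disc contains exactly one received eigenvalue, the decoder records $Z_k=(\hat\lambda_k,\hat b_k)$. Otherwise $Z_k$ is an erasure.

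**Theorem 3.** *For all sufficiently large $S$, the following hold.*

*(i) The signal $x$ has bandwidth $B$. Moreover, $BT=2K(1+O(1/\ell))$ and $\mathrm{SNR}=S(1+O(1/\ell))$.*

*(ii) For each $k$, with probability $1-O(1/\ell)$ over data and noise, there is no erasure and*

$$|\hat\lambda_k-\lambda_k|+|\hat b_k/b_k-1|\le\ell^{44}S^{-1/2}. \tag{23}$$

*(iii) The spectral efficiency with separate decoding satisfies*

$$\frac1{BT}\sum_{k=1}^KI(\lambda_k,b_k;Z_k)\ge\ln\mathrm{SNR}-O(\ln\ln\mathrm{SNR}).$$

Each soliton carries two complex parameters, so (i) says that the solitons are packed at the Nyquist rate. The rate in (iii) is achieved by coding over successive pulses, with one code for each $k$.

The random spectral amplitudes matter here. This constellation has $\Lambda_k$ of order $\ell^2$. By Proposition 1, the choice $b_1=\dots=b_K=1$ would give first-order variances larger than any power of $S$.

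### B. Location of the Linear Spectrum

Let $e(\omega)=\frac1\pi\big|\int qe^{2j\omega t}dt\big|^2$. Its integral is the energy of $q$, and $|\omega|/\pi$ is the absolute frequency.

**Lemma 1.** *If a $K$-soliton satisfies $\sup|q|\le y/2$, then for every $\lambda=\xi+jy$,*

$$\int\frac{e(\omega)}{|\omega-\lambda|^2}\,d\omega\le8\sum_k\frac{\eta_k}{|\lambda-\lambda_k|^2}. \tag{24}$$

*Proof.* The ratio $m=\phi_2/\phi_1$ vanishes at $-\infty$ and solves

$$m_t=2j\lambda m-q^*-qm^2 .$$

Whenever $|m|=1/2$, we have $\partial_t|m|\le-y+5y/8<0$. Thus $|m|\le1/2$ everywhere. Integrating $\partial_t\ln|\boldsymbol\phi e^{j\lambda t}|$ with the help of (3) gives

$$-\ln|a(\lambda)|=2y\int\frac{|m|^2}{1+|m|^2}\,dt\ge\frac{8y}5\|m\|_2^2 .$$

Let $\mathcal R=(\partial_t-2j\lambda)^{-1}$, which has norm $1/(2y)$ on $L^2$. Since $\mathcal Rq^*=-m-\mathcal R(qm^2)$, we have $\|\mathcal Rq^*\|_2\le\frac98\|m\|_2$. By Parseval's identity,

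$$\frac y4\int\frac{e(\omega)\,d\omega}{|\omega-\lambda|^2}=y\|\mathcal Rq^*\|_2^2\le-\ln|a(\lambda)|=\frac12\sum_k\ln\Big(1+\frac{4y\eta_k}{|\lambda-\lambda_k|^2}\Big).$$

Using $\ln(1+c)\le c$ gives (24). ∎

### C. Perturbation at Finite Noise

Together with (8), the next two lemmas turn bounds on the first-order eigenvalue variances into bounds on the exact errors of both $\lambda_k$ and $b_k$.

**Lemma 2.** *Consider a $K$-soliton and a point $\lambda$ with $\Im\lambda>0$ that is not an eigenvalue. For all $t'\le t$,*

$$\frac{|\boldsymbol\phi(t',\lambda)||\boldsymbol\psi(t,\lambda)|}{|a(\lambda)|}\le1+4\sum_l\frac{\eta_l+\Im\lambda}{|\lambda-\lambda_l|^2}\max\rho_l. \tag{25}$$

*Proof.* The left side is the norm of $\mathbf G=\boldsymbol\phi(t')\boldsymbol\psi(t)^{\mathrm T}/a$. This matrix has norm one on the real line. Since $t'\le t$, it is bounded near infinity in the upper half-plane. By (4), its residue $\mathbf R_l$ at $\lambda_l$ has norm at most $\max\rho_l$. Therefore

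$$\mathbf G-\sum_l\frac{2j\eta_l\mathbf R_l}{(\lambda-\lambda_l)(\lambda-\lambda_l^*)}$$

is bounded and analytic in the upper half-plane. On the real line, its norm is at most $1+\sum_l2\eta_l\|\mathbf R_l\|/|\xi-\lambda_l|^2$. By the Poisson formula, its norm at $\lambda$ is at most

$$1+\sum_l\frac{2(\eta_l+\Im\lambda)\|\mathbf R_l\|}{|\lambda-\lambda_l^*|^2}.$$

Adding back the subtracted terms and using $|\lambda-\lambda_l^*|\ge|\lambda-\lambda_l|$ proves (25). ∎

**Lemma 3.** *There is an absolute constant $C$ with the following property. Let $q$ be a fixed $K$-soliton. Let the disc $|\lambda-\lambda_k|\le d$, with $d<\min(1,\eta_k)$, contain no other eigenvalue. Suppose that $H\ge\max(2,T,1/d)$ and that:*

- *on the boundary circle, $|a|\ge e^{-H}$, and the left side of (25) is at most $H$ for all $t'\le t$;*
- *$\rho_k(t_0)\ge1/(2T)$ for some $t_0\in\mathcal T$.*

*Put $\nu=\sigma\sqrt T+\sigma^2T/2+\int_{\mathbb R\setminus\mathcal T}|q|\,dt$, and assume $CH^7\nu\le1$. With probability at least $1-H^{-2}$, the truncated noisy pulse has exactly one eigenvalue in $|\lambda-\lambda_k|<d/2$, and*

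$$|\hat\lambda_k-\lambda_k|+|\hat b_k/b_k-1|\le CH^7\nu .$$

*Proof.* *Step 1: relative errors on the circle.* The propagator of the noiseless system is

$$\mathbf U(t,t')\mathbf c=\frac{\boldsymbol\phi(t)\det(\mathbf c,\boldsymbol\psi(t'))+\boldsymbol\psi(t)\det(\boldsymbol\phi(t'),\mathbf c)}{a}.$$

Since $|\boldsymbol\phi(t)||\boldsymbol\psi(t)|\ge|a|$, for $t'\le t$ we have

$$\|\mathbf U(t,t')\|\frac{|\boldsymbol\phi(t')|}{|\boldsymbol\phi(t)|}\le\frac{|\boldsymbol\phi(t')||\boldsymbol\psi(t')|}{|a|}+\frac{|\boldsymbol\phi(t')|^2|\boldsymbol\psi(t)|^2}{|a|^2}\le2H^2. \tag{26}$$

Let $\mathbf Q[p]=\left(\begin{smallmatrix}0&p\\-p^*&0\end{smallmatrix}\right)$, and let $\mathcal W$ be a standard complex Brownian motion. In Itô form, the received Jost solution satisfies

$$\hat{\boldsymbol\phi}(t)=\boldsymbol\phi(t)+\int_{-\infty}^t\mathbf U(t,t')\,d\mathbf N(t')\,\hat{\boldsymbol\phi}(t').$$

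Here $d\mathbf N=\sigma\mathbf Q[d\mathcal W]-\frac12\sigma^2\mathbf 1\,dt$ on $\mathcal T$, and $d\mathbf N=-\mathbf Q[q]\,dt$ elsewhere. Define

$$\delta=\sup_{t\le t_0}\frac{(\mathbb E|\hat{\boldsymbol\phi}(t)-\boldsymbol\phi(t)|^2)^{1/2}}{|\boldsymbol\phi(t)|}.$$

This is finite, because the two solutions have the same asymptotics at $-\infty$. The Itô isometry, Minkowski's inequality and (26) give $\delta\le2H^2\nu(1+\delta)$. Hence $\delta\le4H^2\nu$. Reversing time gives the same bound for $\hat{\boldsymbol\psi}$ on $t\ge t_0$.

*Step 2: passage to the interior.* Let $F_1$ and $F_2$ be the outer functions of the disc with boundary moduli $|\boldsymbol\phi(t_0)e^{j\lambda t_0}|$ and $|\boldsymbol\psi(t_0)e^{-j\lambda t_0}|$. These moduli are at most one, and their product is at least $|a|$. Thus $e^{-H}\le|F_i|\le1$. Define

$$\mathbf g_1=\frac{\boldsymbol\phi(t_0)e^{j\lambda t_0}}{F_1},\qquad \mathbf g_2=\frac{\boldsymbol\psi(t_0)e^{-j\lambda t_0}}{F_2},\qquad A=\det(\mathbf g_1,\mathbf g_2)=\frac a{F_1F_2}.$$

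Then $|\mathbf g_i|\le1$ in the disc. Define $\hat{\mathbf g}_i$ and $\hat A$ from the received Jost solutions, with the same $F_i$.

By Step 1, the mean of $|\hat{\mathbf g}_i-\mathbf g_i|^2$ over the circle has expectation at most $16H^4\nu^2$. Put $\varepsilon=12H^3\nu$. By Markov's inequality, both of these means are at most $\varepsilon^2/4$ with probability at least $1-H^{-2}$. On that event, Cauchy's formula gives

$$|\hat{\mathbf g}_i-\mathbf g_i|\le\varepsilon,\qquad |\hat A-A|\le3\varepsilon\qquad\text{for }|\lambda-\lambda_k|\le d/2 .$$

*Step 3: the eigenvalue.* The function $A$ has one simple zero in the disc, and $|A|\ge1/H$ on the circle. The minimum principle gives $|A|\ge|\lambda-\lambda_k|/(Hd)$. By Rouché's theorem, $\hat A$ has exactly one zero in the disc of radius $d/2$. This zero satisfies $|\hat\lambda_k-\lambda_k|\le3\varepsilon Hd$.

*Step 4: the spectral amplitude.* By (4),

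$$|\mathbf g_1(\lambda_k)||\mathbf g_2(\lambda_k)|=\rho_k(t_0)|A'(\lambda_k)|\ge1/(2H^2).$$

Each factor is therefore at least $1/(2H^2)$. By the Schwarz lemma,

$$|\hat{\mathbf g}_i(\hat\lambda_k)-\mathbf g_i(\lambda_k)|\le\varepsilon+2|\hat\lambda_k-\lambda_k|/d\le7\varepsilon H .$$

At $\lambda_k$ we have $\mathbf g_1=b_ke^{2j\lambda t_0}(F_2/F_1)\mathbf g_2$, and the corresponding relation with hats holds at $\hat\lambda_k$. The relative change of each vector is $O(\varepsilon H^3)$. The real part of $\ln(F_2/F_1)$ is bounded by $H$, so its derivative on the smaller disc is $O(H/d)$. The relative change of $e^{2j\lambda t_0}F_2/F_1$ is thus $O(\varepsilon H^2)$. Altogether, $|\hat b_k/b_k-1|=O(\varepsilon H^3)$, which proves the lemma. ∎

### D. Proof of Theorem 3

*Duration.* We have $|\lambda_k-\lambda_l|\ge(|k-l|-\frac1{16})\Delta$ and $|\eta_k-1|\le\Delta/32$. With $c=2(1+\Delta/32)/\Delta$,

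$$\Lambda_k\le\sum_{n\ge1}\ln\Big(1+\frac{c^2}{(n-1/16)^2}\Big)\le\pi c+O(\ln c)=2\pi\ell^2+O(\ln\ell). \tag{27}$$

Here the terms with $n\ge2$ are bounded by $\int_0^\infty\ln(1+c^2/\tau^2)\,d\tau=\pi c$. Since $\eta_kT\ge T-O(1)$, (12) and (14) give, for $t\notin\mathcal T$,

$$\rho_k(t)\le\ell^{O(1)}S^{-5}e^{-(|t|-T/2)},\qquad |q(t)|\le S^{-1}e^{-(|t|-T/2)}. \tag{28}$$

Hence $E=4K(1+O(\Delta))$. The formulas for $BT$ and $\mathrm{SNR}$ in (i) now follow from the definitions.

*Peak amplitude.* Fix the eigenvalues and the moduli $|b_k|$. Adding a common angle to all phases rotates $q$, so $q(t)$ has mean zero. By (10), changing one phase changes $q(t)$ by at most $4\eta_k\le5$.

McDiarmid's inequality [20] states that a real function of $K$ independent variables, with differences bounded by 5, deviates from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/(25K)}$. We apply it to $\Re q(t)$ and $\Im q(t)$. With $y=\sqrt K\,\ell^2$, it gives

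$$\Pr\{|q(t)|>y/4\}\le4e^{-\ell^4/400}.$$

By (12)–(14) and (27), $\sup|q_t|\le e^{O(\ell^2)}$. Take a union bound over a grid of $e^{O(\ell^2)}$ points in $\mathcal T$, and use (28) outside $\mathcal T$. For large $S$, this shows that $\sup|q|\le y/2$ except with probability at most $S^{-2}$.

*Bandwidth.* Suppose that $\sup|q|\le y/2$, and integrate (24) over $|\xi|\ge\Omega:=\pi B/2$. For $|\omega|\ge\Omega$, the integral of $|\omega-\lambda|^{-2}$ is at least $\pi/(2y)$. Since $|\xi_k|\le K\Delta/2$, the integral of $|\lambda-\lambda_k|^{-2}$ is at most $4\ell/(K\Delta)$. Therefore

$$\frac{\int_{|\omega|\ge\Omega}e(\omega)\,d\omega}{4\sum_k\eta_k}\le\frac{16y\ell}{\pi K\Delta}=O(\ell^5S^{-3/2}).$$

The exceptional event and the truncation in (28) contribute $O(S^{-2})$. The mean out-of-band fraction of $x$ is thus $o(1/S)$. This proves (i).

*Detection.* The Corollary with $R=1$, together with (8) and (27), gives $\mathbb E\max\rho_l=O(\ell)$ for every $l$.

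Take $d=\Delta/4$. On the circle $|\lambda-\lambda_k|=d$, the distance to $\lambda_l$ is at least $\frac\Delta4\max(1,|k-l|)$. The maximum over this circle of the right side of (25) therefore has mean $O(\ell\Delta^{-2})=O(\ell^5)$. This bound does not involve $K$. By Markov's inequality, the maximum is at most $H:=\ell^6$ with probability $1-O(1/\ell)$.

The other hypotheses of Lemma 3 hold for all data:

- The summation used in (27) gives $-\ln|a|=O(\ell^2)$ on the circle.
- We have $\int\rho_k\ge|\int\gamma_k|=1$. By (28), at least half of this lower bound comes from $\mathcal T$, so a suitable $t_0$ exists.
- By (28), $\nu=O(\ell S^{-1/2})$.

Lemma 3, applied conditionally on the data, gives (23). The decoder's disc lies inside $|\lambda-\lambda_k|<d/2$, and it contains $\hat\lambda_k$ for large $S$. This proves (ii).

*Mutual information.* The triple $(\lambda_k,r_k,\theta_k)$ is uniform on a set of volume $2\pi^2(\Delta/32)^2$. Consider the event that there is no erasure and (23) holds. Under the joint law of input and output, its probability is $1-O(1/\ell)$. Under the product of the marginals, its probability is at most $\kappa=\ell^{O(1)}S^{-2}$. The data-processing inequality for relative entropy yields

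$$I(\lambda_k,b_k;Z_k)\ge\big(1-O(1/\ell)\big)\ln\frac1\kappa-\ln2=2\ell-O(\ln\ell).$$

Summing over $k$ and using (i) proves (iii). ∎

## V. Numerical Validation

The lower bound and the two-soliton identities can be checked against published data. Fig. 3(a) of [7] shows first-order covariances for $\lambda_1=0.6j$, $\lambda_2=0.3j$ and $|b_1|=|b_2|=1/3$, at 16 equally spaced phase differences. The pulse has energy 3.6, with 365 samples and an SNR of 10 dB. This corresponds to $\sigma^2=3.6/3650$.

The table uses the values of the analytic curves, which are listed in the arXiv source of [7]. All entries are in units of $10^{-4}$.

| | $k=1$ | $k=2$ |
|---|---|---|
| Smallest $V_k$ | 1.1787 | 2.2404 |
| Largest $V_k$ | 20.0063 | 7.7481 |
| Mean of $V_k$ over the 16 phases | 5.6037 | 3.6311 |
| $V_k^0$ | 3.9452 | 1.9726 |
| Excess $e_k$ | 1.6585 | 1.6585 |

Individual phases can give $V_1<V_1^0$, so the average in (15) cannot be dropped. Both means exceed $V_k^0$, and the two excesses agree to all digits shown, as Theorem 2 requires.

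Equation (20) predicts $\mathbb E[\tilde\lambda_1\tilde\lambda_2^*]=-\frac98e_1=-1.866\cdot10^{-4}$. The figure shows only the absolute value of the real part of this covariance, with a dip at each sign change. Taking it as negative for phase differences within $\pi/2$ of zero, and positive otherwise, gives the mean $-1.866\cdot10^{-4}$.

## VI. Conclusion

After phase averaging, the fundamental soliton has the smallest first-order noise among all integrable pulses with a given simple eigenvalue. The total excess noise of any other pulse is fixed by $a'(\lambda_k)$. With random spectral amplitudes, the mean penalty for overlapping solitons is therefore only logarithmic in the worst-case penalty. This is enough to pack solitons at the Nyquist rate and to reach the Shannon pre-log on the AWGN channel, with each soliton decoded separately.

Theorem 3 is asymptotic. Its constants are large, and it does not give a practical design at moderate SNR. It also does not cover dispersive spreading or distributed noise, so it does not decide whether the capacity peak of a fiber can be overcome. It remains open whether joint decoding, using the correlations between eigenvalues and spectral amplitudes computed in [7], can reduce the $O(\ln\ln\mathrm{SNR})$ gap to a constant.
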